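\documentclass[abstract,10pt,DIV=12]{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\TQ}{\mathsf{TQ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sym}[2]{\langle #1\,{:}\,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Averaging of Random Vibrations in Mechanical Systems by Two Integrations by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the averaging theorem of Suttner and Ebenbauer for smooth affine connection systems driven by a fast continuous semimartingale. The proof consists of two integrations by parts and Gronwall's inequality. It uses neither Lie series nor a general averaging theorem. Instead of boundedness and ergodicity, it only requires that, almost surely, the time average of the input tends to zero and the time average of its square tends to a fixed matrix. It also bounds the error on a finite time interval. The stability part of the theorem is proved with the norm of the whole initial deviation in its bounds. A counterexample shows that the separate position and velocity norms in the original statement need this correction.
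\end{abstract}

\section{Introduction}\label{sec:intro}
A mechanical system that is shaken strongly and rapidly moves, to first approximation, as if an additional steady force were acting on it. For affine connection systems with periodic inputs, Bullo \cite{Bullo2002} identified this force as a combination of symmetric products of the control vector fields; see also \cite{BulloBook}. Suttner and Ebenbauer \cite[Theorem~2]{SE} recently showed that the same force appears when the vibration is a bounded ergodic semimartingale with zero mean.

Their proof, which is the only one we know of, has two stages. First, the stochastic differential equation (SDE) is converted into a random ordinary differential equation (ODE). This stage carries the Lie series computation of \cite{Bullo2002} over to Stratonovich calculus and uses the existence and uniqueness theorem for SDEs on manifolds. Second, two results from the general stochastic averaging theory of Liu and Krstic \cite[Lemma~4.4 and Theorem~4.3]{LiuBook} give the approximation and the stability statement.

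In this paper, each stage is reduced to one integration by parts. The noise coefficients depend only on the position, which is continuously differentiable in time, so the stochastic integral can be integrated by parts without a correction term. The resulting ODE is \emph{linear} in the finite-dimensional signal $(1,u,uu^\top)$, where $u$ is the vibration. A second integration by parts therefore bounds the averaging error by the primitive of this one signal, after its mean has been subtracted. No function of the state has to be averaged.

The individual devices are classical. The velocity shift is the one used in \cite{Bullo2002,SE}, and it is an instance of the Doss--Sussmann transformation \cite{Doss1977,Sussmann1978}. Bressan and Rampazzo \cite{BR1993} treat quadratic terms in mechanical systems as additional inputs. Continuity of trajectories with respect to integrals of the inputs is well known \cite{SontagBook}, and it has been applied to affine connection systems with deterministic oscillations in \cite{BS2009}. Integration by parts against such integrals goes back at least to \cite{KJ1987,SL1991}. Evaluating the oscillatory term along the averaged trajectory is a standard step in averaging theory \cite[Chapter~7]{FreidlinBook}.

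The contribution of this paper is to show that these devices suffice for a complete proof of about two pages (Propositions~\ref{prop:ode} and~\ref{prop:estimate} and Theorem~\ref{thm:main}). The shorter argument also gives more. The vibration may be unbounded, and only two of its time averages have to converge. This condition is necessary if the approximation is to hold for all systems (Example~\ref{ex:sharp}), and the proof yields convergence rates (Example~\ref{ex:rate}). In one respect our statement differs from \cite[Theorem~2]{SE}: the stability bounds are false as printed there, and we prove them with the norm of the whole initial deviation (Remark~\ref{rem:correction}).

\section{Motivation: Symmetric Products from the Leibniz Rule}\label{sec:det}
The setting is that of \cite{SE}. The configuration manifold $\sQ$ is a closed submanifold of $\R^N$, so that $\TQ$ is a closed submanifold of $\R^{2N}$. It carries an affine connection $\nabla$, vector fields $Y_0,Y_1,\ldots,Y_m$, and a vector bundle map $R\colon\TQ\to\TQ$ over the identity, all of them smooth. We abbreviate $Y(q)u:=\sum_{i=1}^mY_i(q)u^i$ for $u\in\R^m$. The symmetric product is $\sym{Y_i}{Y_j}:=\nabla_{Y_i}Y_j+\nabla_{Y_j}Y_i$. The symbol $|\cdot|$ stands for the Euclidean norm and $\|\cdot\|$ for the operator norm.

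The difference between $\nabla$ and the ordinary derivative in $\R^N$ is tensorial. Hence there are bilinear maps $\Gamma_q\colon\mathsf{T}_q\sQ\times\mathsf{T}_q\sQ\to\R^N$, smooth in $q$, such that
\begin{equation}\label{eq:Gamma}
\nabla_pY_i=DY_i(q)p+\Gamma_q(p,Y_i(q)),\qquad \nabla_{\dot q}v=\dot v+\Gamma_q(\dot q,v)
\end{equation}
for $p\in\mathsf{T}_q\sQ$ and for vector fields $v$ along a curve $q$. Put
\[
G(q,p):=Y_0(q)+R(q)p-\Gamma_q(p,p).
\]

For a continuously differentiable input $u$, consider the affine connection system
\begin{equation}\label{eq:system}
\nabla_{\dot q}\dot q=Y_0(q)+R(q)\dot q+Y(q)\dot u,
\end{equation}
that is, $\ddot q=G(q,\dot q)+Y(q)\dot u$. By the Leibniz rule, the shifted velocity $v:=\dot q-Y(q)u$ satisfies
\begin{equation}\label{eq:leibniz}
\dot q=v+Y(q)u,\qquad \nabla_{\dot q}v=Y_0(q)+R(q)\dot q-\sum_{i=1}^mu^i\,\nabla_{\dot q}Y_i .
\end{equation}
The derivative of $u$ has disappeared. For each value of $u$, these equations prescribe $\dot q$ and $\nabla_{\dot q}v$ in $\mathsf{T}_q\sQ$, and so they define a smooth vector field $F(\cdot,u)$ on $\TQ$. In terms of $z=(q,v)$ and $p:=v+Y(q)u$, it is
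\begin{equation}\label{eq:F}
F(z,u)=\Big(p,\ Y_0(q)+R(q)p-\Gamma_q(p,v)-\sum_{i=1}^mu^i\,\nabla_pY_i\Big).
\end{equation}
This is a polynomial of degree at most two in $u$. Its constant part is $(v,G(q,v))$, and its quadratic part is $\big(0,-\frac12\sum_{i,j}u^iu^j\sym{Y_i}{Y_j}(q)\big)$. The linear part need not be computed. Collecting the coefficients in a smooth matrix-valued function $A$ on $\TQ$, we write \eqref{eq:leibniz} as
\begin{equation}\label{eq:ode}
\dot z=A(z)\,M(u(t)),\qquad M(u):=(1,u,uu^\top)\in\R^{1+m+m^2}.
\end{equation}
This ODE has a unique maximal solution for every initial value and every continuous $u$.

Now let $\Lambda$ be a symmetric $(m\times m)$-matrix, and replace $M(u)$ by the constant $\bar M:=(1,0,2\Lambda)$. The equation
\begin{equation}\label{eq:avode}
\dot{\bar z}=A(\bar z)\,\bar M
\end{equation}
says precisely that $\bar z=(\bar Q,\dot{\bar Q})$, where $\bar Q$ solves the \emph{averaged system}
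\begin{equation}\label{eq:averaged}
\nabla_{\dot{\bar Q}}\dot{\bar Q}=Y_0(\bar Q)+R(\bar Q)\dot{\bar Q}-\sum_{i,j=1}^m\Lambda^{ij}\sym{Y_i}{Y_j}(\bar Q).
\end{equation}

\section{Affine Connection Systems with Random Vibrations}\label{sec:random}
Let $U$ be a continuous $\R^m$-valued semimartingale for a filtration $(\mathcal F_t)$ that satisfies the usual conditions. For $\eps>0$, the process $U_\eps(t):=U(t/\eps)$ is a semimartingale for $(\mathcal F_{t/\eps})$. Fix $(Q_0,V_0)\in\TQ$. System \eqref{eq:system} with the input $U_\eps$ is the SDE
\begin{subequations}\label{eq:sde}
\begin{align}
Q(t)&=Q_0+\int_0^tV\,\dd s,\label{eq:sde:a}\\
V(t)&=V_0+\int_0^tG(Q,V)\,\dd s+\int_0^tY(Q)\circ\dd U_\eps\label{eq:sde:b}
\end{align}
\end{subequations}
for a continuous $\TQ$-valued semimartingale $(Q,V)$ up to a stopping time. In \cite[Definition~1]{SE}, the equation is imposed on all smooth test functions on $\TQ$. By the Stratonovich chain rule, this is the same as imposing it on the ambient coordinates, as we have done.

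The first integration by parts shows that \eqref{eq:ode} remains valid for this input.

\begin{proposition}\label{prop:ode}
Let $Z_\eps=(Q_\eps,\tilde V_\eps)$ be the path-wise maximal solution of \eqref{eq:ode} with $u=U_\eps$ and initial value $(Q_0,V_0-Y(Q_0)U(0))$. Then
\begin{equation}\label{eq:shift}
(Q_\eps,\dot Q_\eps)=\big(Q_\eps,\ \tilde V_\eps+Y(Q_\eps)U_\eps\big)
\end{equation}
is the unique solution of \eqref{eq:sde} up to its explosion time. The same holds if the stochastic integral is read in the sense of It\^o.
\end{proposition}

\begin{proof}
Let $(Q,V)$ be a continuous adapted $\TQ$-valued process that satisfies \eqref{eq:sde:a}. Then $Y(Q)$ has continuously differentiable paths, so its covariation with $U_\eps$ is zero. The It\^o and Stratonovich integrals thus agree, and the product formula gives
\[
\int_0^tY(Q)\circ\dd U_\eps=Y(Q(t))U_\eps(t)-Y(Q_0)U(0)-\sum_{i=1}^m\int_0^tU_\eps^i\,DY_i(Q)V\,\dd s .
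\]
With $\tilde V:=V-Y(Q)U_\eps$, equation \eqref{eq:sde:b} is therefore equivalent to
\[
\tilde V(t)=V_0-Y(Q_0)U(0)+\int_0^t\Big(G(Q,V)-\sum_{i=1}^mU_\eps^i\,DY_i(Q)V\Big)\dd s .
\]
Since $\Gamma_Q(V,V)=\Gamma_Q(V,\tilde V)+\sum_iU^i_\eps\,\Gamma_Q(V,Y_i(Q))$, it follows from \eqref{eq:Gamma} that the integrand is the second component of $F((Q,\tilde V),U_\eps)$. The first component is $V$. Hence $(Q,V)$ solves \eqref{eq:sde} if and only if $(Q,\tilde V)$ solves \eqref{eq:ode} with the stated initial value. This proves uniqueness.

For existence, recall that the inputs $u|_{[0,t]}$ for which an ODE solution exists on $[0,t]$ form an open set in the uniform topology, and that the solution depends continuously on them. So $Z_\eps$ is adapted and its lifetime is a stopping time. As $Z_\eps$ has continuously differentiable paths, \eqref{eq:shift} is a semimartingale, and it solves \eqref{eq:sde} by the equivalence above. It explodes exactly when $Z_\eps$ does, because $U_\eps$ is bounded on bounded time intervals.
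\end{proof}

From now on, $Q_\eps$ denotes this path-wise solution. It is defined simultaneously for all $\eps$ and all initial values, so almost sure limits as $\eps\to0$ are unambiguous.

\begin{remark}
This is also the version called the solution ``in the sense of ODEs'' in \cite{SE}. Indeed, the coefficient of $u^i$ in \eqref{eq:F} is $(Y_i,\,RY_i-\Gamma(Y_i,v)-\nabla_vY_i)$. This is the Lie bracket of $(0,Y_i)$ with $(v,Rv-\Gamma(v,v))$, so \eqref{eq:ode} coincides with equation~(18) of \cite{SE}.
\end{remark}

\section{Averaging of Stochastic Affine Connection Systems}\label{sec:averaging}
We impose the following condition on the vibration.

\begin{assumption}[two time averages]\label{ass:moments}
There is a deterministic matrix $\Lambda$ such that, almost surely,
\begin{equation}\label{eq:moments}
\lim_{s\to\infty}\frac1s\int_0^sU\,\dd\tau=0,\qquad\lim_{s\to\infty}\frac1s\int_0^sUU^\top\dd\tau=2\Lambda .
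\end{equation}
\end{assumption}

Such a matrix $\Lambda$ is symmetric and positive semidefinite.

\begin{remark}\label{rem:ergodic}
Assumption~2 of \cite{SE} requires that $U$ takes values in a compact set $E$, and that the time average of $f(U)$ converges to $\int_Ef\,\dd\mu$ for every $\mu$-integrable $f$, where $\mu$ is an invariant probability measure with zero mean. Taking the finitely many functions $f(u)=u^i$ and $f(u)=u^iu^j$ gives Assumption~\ref{ass:moments} with $\Lambda=\frac12\int_Euu^\top\mu(\dd u)$, which is the matrix used in \cite{SE}. Assumption~\ref{ass:moments} also admits unbounded inputs, such as a centered Ornstein--Uhlenbeck process.
\end{remark}

The second integration by parts gives a deterministic estimate in which $\eps$ does not occur. For a continuous function $u\colon[0,T]\to\R^m$, define
\begin{equation}\label{eq:eta}
W_u(t):=\int_0^t\big(M(u(s))-\bar M\big)\,\dd s,\qquad\eta(u):=\max_{0\le t\le T}|W_u(t)| .
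\end{equation}

\begin{proposition}\label{prop:estimate}
Let $\Lambda$ be symmetric and positive semidefinite, and let $\bar z$ be a solution of \eqref{eq:avode} on $[0,T]$. There is a constant $C\ge1$ with the following property. For every continuous $u$ with $C\eta(u)<1$, the solution $z$ of \eqref{eq:ode} with $z(0)=\bar z(0)$ exists on $[0,T]$ and satisfies
\begin{equation}\label{eq:estimate}
\max_{0\le t\le T}|z(t)-\bar z(t)|\le C\,\eta(u).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the compact set of points of $\TQ$ at distance at most $1$ from $\bar z([0,T])$. Since $A$ extends smoothly to $\R^{2N}$, it has a Lipschitz constant $L$ on $\mathcal K$. Put $a(t):=A(\bar z(t))$ and
\[
K:=\max_{[0,T]}\|a\|+\int_0^T\|\dot a\|\,\dd s,\qquad\theta:=T+2T\tr\Lambda+\sqrt m,\qquad C:=(1+K)\,\mathrm e^{L\theta}.
\]
Suppose that $C\eta(u)<1$. We have $|M(u)|\le1+|u|^2$ and $|u|^2=\tr(uu^\top)$. Taking the trace of the last block of $W_u(T)$ therefore yields
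\begin{equation}\label{eq:L1}
\int_0^T|M(u)|\,\dd s\le T+2T\tr\Lambda+\sqrt m\,\eta(u)\le\theta .
\end{equation}
Subtract \eqref{eq:avode} from \eqref{eq:ode} to get $\dot z-\dot{\bar z}=(A(z)-A(\bar z))M(u)+a\dot W_u$. Integrating the last term by parts, we obtain
\begin{equation}\label{eq:key}
z(t)-\bar z(t)=\int_0^t\big(A(z)-A(\bar z)\big)M(u)\,\dd s+a(t)W_u(t)-\int_0^t\dot a\,W_u\,\dd s .
\end{equation}
As long as $z$ exists and $|z-\bar z|\le1$, it follows that
\[
|z(t)-\bar z(t)|\le K\eta(u)+L\int_0^t|M(u)|\,|z-\bar z|\,\dd s .
\]
Gronwall's inequality and \eqref{eq:L1} give $|z(t)-\bar z(t)|\le K\mathrm e^{L\theta}\eta(u)\le C\eta(u)<1$. Thus $|z-\bar z|$ never reaches $1$. Consequently $z$ stays in $\mathcal K$, exists on $[0,T]$, and satisfies \eqref{eq:estimate}.
\end{proof}

We can now prove the averaging theorem. By Remark~\ref{rem:ergodic}, it applies under the hypotheses of \cite[Theorem~2]{SE}. In part~(b), an infimum is replaced by the explosion time of $Q_\eps$ if that time comes first.

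\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:moments} holds and that $U(0)=0$. The following statements are true for every sample path that satisfies \eqref{eq:moments}, and hence almost surely.
\begin{enumerate}
\item[(a)] Let $(Q_0,V_0)\in\TQ$ and $T>0$. Suppose that the solution $\bar Q$ of \eqref{eq:averaged} with $\bar Q(0)=Q_0$ and $\dot{\bar Q}(0)=V_0$ exists on $[0,T]$. Then $Q_\eps$ exists on $[0,T]$ for all sufficiently small $\eps$, and
\begin{align*}
&\lim_{\eps\to0}\,\sup_{0\le t\le T}\big|\bar Q(t)-Q_\eps(t)\big|=0,\\
&\lim_{\eps\to0}\,\sup_{0\le t\le T}\big|\dot{\bar Q}(t)+Y(Q_\eps(t))U_\eps(t)-\dot Q_\eps(t)\big|=0 .
\end{align*}
\item[(b)] Let $(q_*,0)$ be a locally exponentially stable equilibrium of \eqref{eq:averaged}. Then there are deterministic constants $r,c,\gamma>0$ such that, for every $(Q_0,V_0)\in\TQ$ with $|Q_0-q_*|\le r$ and $|V_0|\le r$, and for every $\delta>0$,
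\begin{align*}
&\lim_{\eps\to0}\,\inf\big\{t\ge0:\ |q_*-Q_\eps(t)|>c\,d_0\,\mathrm e^{-\gamma t}+\delta\big\}=\infty,\\
&\lim_{\eps\to0}\,\inf\big\{t\ge0:\ |Y(Q_\eps(t))U_\eps(t)-\dot Q_\eps(t)|>c\,d_0\,\mathrm e^{-\gamma t}+\delta\big\}=\infty,
\end{align*}
where $d_0:=|Q_0-q_*|+|V_0|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition \eqref{eq:moments} says that $W_U(s)/s\to0$ as $s\to\infty$. So for every $\kappa>0$ there is a number $b$ with $|W_U(s)|\le b+\kappa s$ for all $s\ge0$. Since $W_{U_\eps}(t)=\eps\,W_U(t/\eps)$, we get $\eta(U_\eps)\le\eps b+\kappa T$. As $\kappa$ is arbitrary, $\eta(U_\eps)\to0$. By Proposition~\ref{prop:estimate}, the curve $Z_\eps=(Q_\eps,\dot Q_\eps-Y(Q_\eps)U_\eps)$ exists on $[0,T]$ for small $\eps$ and converges uniformly to $\bar z=(\bar Q,\dot{\bar Q})$. These are the two claimed limits.

(b) Put $z_*:=(q_*,0)$. By the definition of local exponential stability, there are $r,c,\gamma>0$ such that, whenever $d_0\le2r$, the solution $\bar z$ exists for all $t\geq0$ and satisfies $|\bar z(t)-z_*|\le c\,d_0\,\mathrm e^{-\gamma t}$. Fix any $T>0$. By~(a), for all sufficiently small $\eps$,
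\[
|Z_\eps(t)-z_*|\le c\,d_0\,\mathrm e^{-\gamma t}+\delta\qquad\text{for }0\le t\le T.
\]
Both infima are then at least $T$, and $T$ was arbitrary.
\end{proof}

\begin{remark}[the form of the stability bounds]\label{rem:correction}
In formula~(31) of \cite{SE}, the factor $d_0$ is replaced by $|Q_0-q_*|$ in the first limit and by $|V_0|$ in the second. Both limits can fail in that form. Take $\sQ=\R$ with the standard connection, $m=1$, $Y_0(q)=-q$, $R=-2$, and $Y_1=1$. The averaged system is $\ddot{\bar Q}=-\bar Q-2\dot{\bar Q}$, for which $(0,0)$ is exponentially stable. Let $r,c,\gamma>0$ be arbitrary and let $0<\delta<r/\mathrm e$.

For $(Q_0,V_0)=(0,r)$, we have $\bar Q(t)=rt\mathrm e^{-t}$, while the printed position bound is just $\delta$. By part~(a), it is violated at $t=1$ for all small $\eps$. For $(Q_0,V_0)=(r,0)$, we have $\dot{\bar Q}(t)=-rt\mathrm e^{-t}$, and the printed velocity bound fails in the same way.

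We regard this as a slip in the statement. Part~(b) has the form in which Liu and Krstic state such results, with the norm of the whole initial state; compare \cite[Theorem~4]{LiuKrstic2015}. It implies the printed bounds when $Q_0\ne q_*$ and $V_0\ne0$, provided that $c$ may depend on the ratio $|V_0|/|Q_0-q_*|$.
\end{remark}

\section{Examples: Necessity of the Assumption and a Convergence Rate}\label{sec:examples}
The two examples below are not needed for the proof. The first shows that $\eta$ is the right measure of the error.

\begin{example}\label{ex:sharp}
Let $\sQ=\R^m\times\R^{m\times m}$ with points $(x,y)$ and the standard connection. Let $Y_0=0$, $R=0$, and $Y(x,y)u=(u,xu^\top)$, and let all initial values be zero. With $v=(v_x,v_y)$, equation \eqref{eq:leibniz} gives $v_x=0$, $\dot x=u$, and $\dot v_y=-uu^\top$. The averaged solution has $\bar x=0$ and $\dot{\bar y}(t)=-2\Lambda t$. Hence
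\[
x(t)-\bar x(t)=\int_0^tu\,\dd s,\qquad v_y(t)-\dot{\bar y}(t)=-\int_0^t(uu^\top-2\Lambda)\,\dd s .
\]
It follows that $\max|z-\bar z|\ge\eta(u)$, so \eqref{eq:estimate} is sharp up to the constant. Taking $u=U_\eps$ and $t=T=1$ shows that the conclusion of Theorem~\ref{thm:main}(a) for this one system already implies \eqref{eq:moments}.
\end{example}

The second example is the vibration used for source seeking in \cite{SE}.

\begin{example}\label{ex:rate}
Let $U^i=\sin B^i$, where $B$ is a standard Brownian motion in $\R^m$, and let $\Lambda=\frac14I$. The nonzero entries of $M(U)-\bar M$ are $\sin B^i$, $\sin B^i\sin B^j$ for $i\ne j$, and $-\frac12\cos2B^i$. Each is of the form $g(B)$ with $|g|\le1$, $|Dg|\le1$, and $\Delta g=-\lambda g$ for some $\lambda\in\{1,2,4\}$. By It\^o's formula,
\[
\frac\lambda2\int_0^sg(B)\,\dd\tau=g(0)-g(B(s))+H(s),
\]
where $H$ is a continuous martingale with $H(0)=0$ and $\langle H\rangle(s)\le s$. Such a martingale is a Brownian motion run with the clock $\langle H\rangle$. The law of the iterated logarithm thus gives $\max_{[0,s]}|H|=O(\sqrt{s\log\log s})$ almost surely; see \cite[Chapters~II and~V]{RY} for both facts. So Assumption~\ref{ass:moments} holds. By Proposition~\ref{prop:estimate}, both errors in Theorem~\ref{thm:main}(a) are almost surely
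\[
O\Big(\sqrt{\eps\log\log(1/\eps)}\Big)\qquad\text{as }\eps\to0 .
\]
\end{example}

\section{Conclusions}
On a finite time interval, the distance between a vibrating affine connection system in the shifted variables and its averaged system is controlled by the primitives of $u$ and $uu^\top-2\Lambda$, once these are small. Two integrations by parts and Gronwall's inequality prove this. The averaging theorem of Suttner and Ebenbauer, with its stability bounds corrected, follows by rescaling time.

\end{document}
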